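# False discoveries of optimum thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated realized variance estimates the integrated variance of a semimartingale by discarding the increments above a threshold. We ask how many of the increments discarded by an optimal threshold are not jumps. For the threshold that minimizes the conditional mean square error (cMSE) of Figueroa-López and Mancini, the answer is universal. If the jump activity is regularly varying with index $Y\in(0,2)$, the proportion of false discoveries tends to $Y/2$, whatever the volatility path and the jump intensity. It follows that the Benjamini–Hochberg rule, at an estimated level $Y/2$, recovers the optimal threshold to second order under stochastic volatility and cancels the leading jump bias.

Counting false discoveries also shows what the iterative plug-in scheme of Figueroa-López and Mancini computes. With constant volatility and finitely many jumps, it explores a critical-free Poisson branching process, and its number of false discoveries has a shifted Borel law. With stable-like jumps it finds the optimal first-order threshold without being given $Y$, but it keeps the whole jump bias. With non-constant volatility and finitely many jumps, running it to convergence gives an inconsistent estimator.

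## 1 Introduction

Let a log-price follow

$$dX_t=\sigma_t\,dW_t+dJ_t,\qquad t\in[0,1],$$

where $W$ is a Brownian motion and $J$ is a jump process. We observe $X$ at the times $ih$, with $h=1/n$. The threshold estimator of $IV=\int_0^1\sigma_t^2dt$, due to Mancini [14], is

$$\widehat{IV}(\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2\,1_{\{|\Delta_iX|\le\varepsilon\}}.\tag{1}$$

Figueroa-López and Mancini [10] choose $\varepsilon$ by minimizing the mean square error (MSE), or its version conditional on the paths of $\sigma$ and $J$. For a Lévy process with symmetric $Y$-stable jumps, they find that the MSE-optimal threshold is equivalent to $\sqrt{(2-Y)\sigma^2h\log n}$. They analyze the cMSE for constant volatility and finitely many jumps. From it they derive an iterative plug-in scheme, which they assess by simulation.

Figueroa-López, Gong and Han [9] expand the MSE-optimal threshold to second order for tempered stable Lévy models with $Y>1$. Boniece, Figueroa-López and Han [6] give limit theorems for simpler iterations, in which the threshold is a prescribed multiple of the current volatility estimate. They show that these iterations miss the rate $\sqrt n$ when $Y>1$, as the usual deterministic thresholds do [15]. To our knowledge, no asymptotic theory exists for the plug-in scheme of [10].

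A threshold is also a multiple test, since each discarded increment is declared to be a jump. One would expect a good threshold to be wrong only rarely. We show that the optimal one is wrong a fraction $Y/2$ of the time, so that most of its discoveries are false when $Y>1$. This holds for stochastic volatility and for semimartingale jumps. In Lévy models, the underlying balance between two biases appears in the proofs of [10, Proposition 2] and [9, Corollary 3.2]. Written as a false discovery proportion, it involves neither the volatility nor the scale of the jumps, and it can therefore be imposed on the data.

The Benjamini–Hochberg rule [4] has been used to select thresholds for sparse normal means [1], and false discovery control has been applied to jump tests [3, 16]. There the level is chosen by the user. Here the estimation problem determines it. Thresholds that minimize the number of misclassified increments are studied in [11].

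Section 2 treats the optimal threshold and Section 3 its data-driven counterpart. Section 4 analyzes the plug-in scheme. Section 5 concludes, and the Appendix contains all proofs.

## 2 FALSE DISCOVERIES OF THE OPTIMAL THRESHOLD

As in [10], we exclude leverage.

> **A1.** The process $\sigma$ is càdlàg, and $0<\underline\sigma\le\sigma_t\le\bar\sigma<\infty$ on $[0,1]$ for some random $\underline\sigma,\bar\sigma$. The $\sigma$-field $\mathcal G$ generated by $\sigma$ and $J$ is independent of $W$.

Put $m_i=\Delta_iJ$ and $\tau_i^2=\int_{(i-1)h}^{ih}\sigma_t^2dt$. Then $\Delta_iX=m_i+\tau_iZ_i$, where the $Z_i$ are independent standard normal variables, independent of $\mathcal G$. We call a discarded increment *false* if its Brownian part is larger in modulus than its jump part. Define

$$K(\varepsilon)=\#\{i:|\Delta_iX|>\varepsilon\},\qquad V(\varepsilon)=\#\{i:|\Delta_iX|>\varepsilon,\ |\tau_iZ_i|>|m_i|\},$$

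$$\Lambda(\varepsilon)=\sum_{i=1}^n2\bar\Phi(\varepsilon/\tau_i),\qquad N(\varepsilon)=\#\{t\le1:|\Delta J_t|>\varepsilon\}.$$

Thus $\Lambda$ is the number of discards expected in the absence of jumps.

**Notation.** We write $\phi$ and $\bar\Phi$ for the standard normal density and tail, $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $\mathcal G$, and $\rho_n=\sqrt{h\log n}$. "Whp" means with probability tending to one. The variable $G_n=\sum_i\tau_i^2(Z_i^2-1)$ is the error of realized variance without jumps. Given $\mathcal G$, $\sqrt n\,G_n$ converges in law to $\mathcal N(0,2\int_0^1\sigma_t^4dt)$.

Let $a_i(\varepsilon)$ be the conditional density of $|\Delta_iX|$ at $\varepsilon$, and let $b_i(\varepsilon)=\mathbb E'[(\Delta_iX)^2;|\Delta_iX|\le\varepsilon]$. The conditional bias of (1) is $D=\sum_ib_i-IV$. By [10, Section 4], the derivative of $cMSE(\varepsilon)=\mathbb E'(\widehat{IV}(\varepsilon)-IV)^2$ is $\varepsilon^2F(\varepsilon)$, where

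$$F=\sum_{i=1}^na_ig_i,\qquad g_i(\varepsilon)=\varepsilon^2+2\sum_{j\ne i}b_j(\varepsilon)-2IV.\tag{2}$$

We do not need $F$ to have a unique zero. Throughout, $\bar\varepsilon$ is any $\mathcal G$-measurable zero, for instance a minimizer of the cMSE. The following lemma holds for arbitrary numbers $m_i$ and $\tau_i>0$, with $IV=\sum_i\tau_i^2$.

**Lemma 1.** *The function $F$ has a zero, and every zero satisfies*

$$\frac{\varepsilon^2}2+D(\varepsilon)=\bar b(\varepsilon):=\frac{\sum_ia_ib_i}{\sum_ia_i}\in[0,\varepsilon^2].\tag{3}$$

*If all the $g_i(\varepsilon)$ are positive, in particular if $D(\varepsilon)>\varepsilon^2/2$, then all zeros are smaller than $\varepsilon$. If all the $g_i(\varepsilon)$ are negative, in particular if $D(\varepsilon)<-\varepsilon^2/2$, then all zeros are larger than $\varepsilon$.*

### 2.1 Finite activity jumps

> **A2.** $J$ is piecewise constant, with finitely many jumps (possibly none).

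**Proposition 1.** *Under **A1** and **A2**, $\Lambda(\bar\varepsilon)\to1/2$ almost surely, and $V(\bar\varepsilon)$ converges in law to a Poisson variable with mean $1/2$.*

### 2.2 Infinite activity jumps

> **A3.** $J$ is an Itô semimartingale with no Brownian part, drift $\beta_t$ and jump compensator $\nu_t(dx)dt$. For a constant $Y\in(0,2)$, the function $N$ is almost surely regularly varying at $0$ with index $-Y$. For each $r\in(Y,2)$, the process $|\beta_t|+\int(|x|^r\wedge1)\nu_t(dx)$ is locally bounded.

This covers every Lévy jump process whose tail $\nu(\{|y|>x\})$ is regularly varying at $0$ with index $-Y$. It also covers their time changes with a positive, locally bounded rate. No symmetry is required.

**Lemma 2.** *Assume **A1** and **A3**, and fix $0<c<C$. Uniformly in $\varepsilon\in[c\rho_n,C\rho_n]$,*

$$K=(1+o_P(1))(\Lambda+N),\qquad V=(1+o_P(1))\Lambda+o_P(N/\log n),\tag{4}$$

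$$\frac{D}{\varepsilon^2}=\Big(\frac Y{2-Y}+o_P(1)\Big)N-(1+o_P(1))\Lambda.\tag{5}$$

*For any $\mathcal G$-measurable $\varepsilon$ in this range, under **A1** and either **A2** or **A3**,*

$$\widehat{IV}(\varepsilon)-IV=G_n+D(\varepsilon)+o_P(\sqrt h).\tag{6}$$

In words, each false discard removes about $\varepsilon^2$ from the estimate. The jumps that are kept add about $\frac{Y}{2-Y}\varepsilon^2$ for each jump that is discarded. By (3), the two effects must cancel at $\bar\varepsilon$.

**Theorem 1.** *Under **A1** and **A3**,*

$$\frac{\Lambda(\bar\varepsilon)}{N(\bar\varepsilon)}\xrightarrow{P}\frac Y{2-Y}\qquad\text{and}\qquad\frac{V(\bar\varepsilon)}{K(\bar\varepsilon)}\xrightarrow{P}\frac Y2.\tag{7}$$

**Remark 1.** For constant $\sigma$, (7) gives $\bar\varepsilon^2\sim(2-Y)\sigma^2h\log n$. If moreover $N(x)\sim2\bar Cx^{-Y}/Y$, solving the first relation in (7) gives for $\bar\varepsilon$ the expansion that [9, (3.5)] obtains for the MSE-optimal threshold.

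**Remark 2.** The limit $Y/2$ is insensitive to our definition of a false discard. The proof of Lemma 2 shows that all but a negligible fraction of the discarded increments have either $|m_i|\le\sqrt h/\log n$ or $|m_i|>\bar\varepsilon$.

From now on we put $B_n=\bar\varepsilon^2N(\bar\varepsilon)=h^{1-Y/2+o_P(1)}$. By (5), the jumps below $\bar\varepsilon$ contribute a bias equivalent to $\frac Y{2-Y}B_n$.

## 3 A DATA-DRIVEN OPTIMAL THRESHOLD

Suppose that we have estimates $\hat\tau_i$ with

$$\max_i|\hat\tau_i/\tau_i-1|=o_P(1/\log n).\tag{8}$$

Put $\hat\Lambda(\varepsilon)=\sum_i2\bar\Phi(\varepsilon/\hat\tau_i)$. For a possibly random level $\hat q$, define

$$\hat\varepsilon=\inf\{\varepsilon>0:\hat\Lambda(\varepsilon)\le\hat q\,K(\varepsilon)\}.$$

This is the Benjamini–Hochberg rule for the $p$-values $\hat\Lambda(|\Delta_iX|)/n$.

**Theorem 2.** *Assume **A1**, **A3** and (8), and let $\hat q\xrightarrow{P}q\in(0,1)$. Then $V(\hat\varepsilon)/K(\hat\varepsilon)\xrightarrow{P}q$, $\hat\varepsilon/\bar\varepsilon=1+O_P(1/\log n)$, and*

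$$\widehat{IV}(\hat\varepsilon)-IV=G_n+\Big(\frac Y{2-Y}-\frac q{1-q}\Big)B_n+o_P(B_n+\sqrt h).\tag{9}$$

*If $q=Y/2$, then the coefficient of $B_n$ vanishes, $\hat\varepsilon/\bar\varepsilon=1+o_P(1/\log n)$, and $K(\hat\varepsilon)/K(\bar\varepsilon)\xrightarrow{P}1$.*

So every level gives the optimal threshold to first order. Only the level $Y/2$ discards the same increments as $\bar\varepsilon$, up to a vanishing fraction.

To implement the rule, split $\{1,\dots,n\}$ into $\lfloor e^{\sqrt{\log n}}\rfloor$ consecutive blocks of nearly equal size. Let $\hat\tau_i^2$ be the average of $(\Delta_jX)^2\wedge(h\log^2n)$ over the block containing $i$. Following Aït-Sahalia and Jacod [2], set

$$\hat Y=\log_2\frac{K(e_n)}{K(2e_n)},\qquad e_n=2\sqrt{\log n}\,\max_i\hat\tau_i.$$

**Proposition 2.** *Assume **A1** and **A3**, and suppose that the paths of $\sigma$ are Hölder continuous of some positive order. Then (8) holds and $\hat Y\xrightarrow{P}Y$.*

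The choice $\hat q=\hat Y/2$ thus requires no knowledge of the model, and rough volatility is allowed.

**Remark 3.** The accuracy $o_P(1/\log n)$ is that of the expansion in [9], which concerns Lévy models with known parameters. For $Y<1$, (9) gives the efficient central limit theorem. For $Y\ge1$ it removes only the leading bias, and we do not claim the rate $\sqrt n$. Explicit bias corrections reach that rate under stronger assumptions on the jumps [7, 13].

## 4 THE PLUG-IN SCHEME

We recall the method of [10, Section 5]. Given a threshold $\varepsilon$, let $F_\varepsilon$ be the function (2) computed with

$$m_i\ \text{replaced by}\ \Delta_iX\,1_{\{|\Delta_iX|>\varepsilon\}},\qquad\tau_i^2\ \text{replaced by}\ h\,\widehat{IV}(\varepsilon).$$

The first threshold $\varepsilon_0$ is the zero of (2) computed with $m_i=0$ and $\tau_i^2=h\hat\sigma_0^2$, where $\hat\sigma_0$ is an initial estimate. Then $\varepsilon_{k+1}$ is a zero of $F_{\varepsilon_k}$. Our results hold for every choice among the zeros.

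We run the scheme with zero tolerance. It stops at the first $k\ge1$ with $K(\varepsilon_k)=K(\varepsilon_{k-1})$, and in that case $F_{\varepsilon_k}(\varepsilon_k)=0$. It also stops if $\widehat{IV}(\varepsilon_k)=0$. After a stop the sequence is kept constant, and its value is denoted by $\varepsilon_\infty$.

In this section we assume **A1** and

$$\hat\sigma_0^2=IV+o_P(1/\log n).$$

By Lemma 2, the proof of Proposition 1 and monotonicity, this holds for $\hat\sigma_0^2=\widehat{IV}(\varepsilon)$ whenever $\varepsilon/\rho_n$ is bounded away from $0$ and $\infty$ in probability. The simulations in [10] start from such a value.

The mechanism behind the next three theorems is the following. The scheme mistakes each false discard for a jump of size about $\varepsilon$. Such a jump would be kept with probability $1/2$, so the scheme anticipates an extra bias $\varepsilon^2/2$. To offset it, the scheme lowers the threshold until $\Lambda$ has grown by $1/2$, which may create further false discards.

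### 4.1 Constant volatility and finite activity jumps

**Theorem 3.** *Let $\sigma$ be constant and assume **A2**. Whp the scheme stops, and for every $k\ge0$,*

$$\mathbb P\big(V(\varepsilon_\infty)=k\big)\longrightarrow e^{-(k+1)/2}\,\frac{\big((k+1)/2\big)^k}{(k+1)!}.\tag{10}$$

*Moreover, $\Lambda(\varepsilon_\infty)=\frac12(1+V(\varepsilon_\infty))+o_P(1)$ and $\widehat{IV}(\varepsilon_\infty)-IV=G_n+O_P(h\log n)$.*

The limit (10) is a shifted Borel law. Its mean is $1$, twice the mean in Proposition 1. Finner and Roters [12] found this family of laws for the linear step-down test, and the proof shows that the scheme acts on the Brownian increments as that test does at level $1/2$.

### 4.2 Constant volatility and stable-like jumps

> **A4.** **A3** holds and, almost surely, $N(x)=C_Jx^{-Y}(1+O(x^\kappa))$ as $x\to0$, for a constant $\kappa>0$ and a random $C_J>0$.

Stable, CGMY (with $Y>0$) and normal inverse Gaussian jumps satisfy **A4**.

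**Theorem 4.** *Let $\sigma$ be constant and assume **A4**. Whp the scheme stops, and*

$$\frac{\varepsilon_\infty^2}{\sigma^2h\log n}\xrightarrow{P}2-Y,\qquad\sqrt{\log n}\;\frac{V(\varepsilon_\infty)}{K(\varepsilon_\infty)}\xrightarrow{P}Y\sqrt{\frac2{\pi(2-Y)}},$$

$$\widehat{IV}(\varepsilon_\infty)-IV=G_n+\frac Y{2-Y}B_n+o_P(B_n+\sqrt h).$$

The scheme was designed for finitely many jumps and never estimates $Y$, yet it moves from the constant $2$ to the optimal constant $2-Y$. However, it makes too few false discoveries to offset the small jumps. Since $B_n\asymp(h\log n)^{1-Y/2}$, it is efficient exactly when $Y<1$. In contrast, (3) and (6) show that $\widehat{IV}(\bar\varepsilon)$ is efficient for every $Y<2$.

### 4.3 Non-constant volatility

**Theorem 5.** *Assume **A2**, and suppose that almost surely $\sigma$ is not constant on $[0,1)$. There are random variables $A<\infty$ and $\gamma>0$, depending only on the path of $\sigma$, such that whp*

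$$\varepsilon_k\le A\sqrt h\quad\text{and}\quad\widehat{IV}(\varepsilon_k)\le IV-\gamma\qquad\text{for all sufficiently large }k.$$

*On the other hand, $\widehat{IV}(\varepsilon_k)\xrightarrow{P}IV$ for each fixed $k$.*

**Remark 4.** The limits in $k$ and $n$ do not commute, even when there are no jumps. A fixed positive tolerance, as in the simulations of [10], eventually stops the scheme at once and so preserves consistency. The theorem concerns the values that the scheme approaches if it is allowed to continue, and it does not say that $\gamma$ is large. The closest earlier result is [6, Proposition 3.1], where a threshold based on average volatility loses the rate $\sqrt n$ but remains consistent.

## 5 Conclusions

The cMSE-optimal threshold has false discovery proportion $Y/2$. This description is free of the volatility and of the jump scale, and the Benjamini–Hochberg rule turns it into a feasible procedure. The plug-in scheme behaves differently. Under constant volatility it finds the right first-order threshold with a vanishing false discovery proportion. Under non-constant volatility it should not be iterated to convergence. All our results are asymptotic, and they assume that there is neither leverage nor microstructure noise.

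## 6 Appendix: proofs

We use Karamata's theorem in the form $\int_0^x2yN(y)dy\sim\frac2{2-Y}x^2N(x)$, together with the uniform convergence theorem and Potter's bounds [5, Section 1.5]. We also use

$$x\le\frac{\phi(x)}{\bar\Phi(x)}\le x+1\quad(x\ge0),\qquad\mathbb E[Z^2;|Z|>x]\sim2x^2\bar\Phi(x)\quad(x\to\infty).\tag{11}$$

Let $N_n(x)=\#\{i:|m_i|>x\}$.

**Lemma 3.** *Under **A3**, uniformly in $x\in[\sqrt h/\log n,\sqrt h\log n]$,*

$$\frac{N_n(x)}{N(x)}\xrightarrow{P}1,\qquad\frac{\sum_i m_i^2\wedge x^2}{x^2N(x)}\xrightarrow{P}\frac2{2-Y}.$$

*Under **A4**, $N_n(x)=C_Jx^{-Y}(1+o_P(h^\delta))$ uniformly in the same range, for some $\delta>0$.*

**Proof.** Choose first $\alpha>1/2$ close to $1/2$, and then $r>Y$ close to $Y$, so that

$$1-Y/2<\alpha(2-r)<1,\qquad2\alpha r<1+Y/2.$$

By localization, we may assume that $|\beta_t|+\int(|x|^r\wedge1)\nu_t(dx)$ is bounded. Put $z=h^\alpha$. Let $k_i$ and $\xi_i$ be the number and the sum of the jumps of modulus larger than $z$ in the $i$-th interval. Set $\eta_i=m_i-\xi_i$ and $Q=\sum_ik_i1_{\{k_i\ge2\}}$.

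The variable $\eta_i$ is the increment of a martingale with predictable variation rate $O(z^{2-r})$, plus a drift of size $O(1+z^{1-r})$. Since $hz^{-r}\le1$ and $h\le z^{2-r}$,

$$\mathbb E\Big[\sum_i\eta_i^2+\sum_t(\Delta J_t)^21_{\{|\Delta J_t|\le z\}}\Big]=O(z^{2-r}).$$

The larger jumps have intensity $O(z^{-r})$, so $\mathbb EQ\le\sum_i\mathbb E\,k_i(k_i-1)=O(hz^{-2r})$. On our range, $N(x)=h^{-Y/2+o(1)}$ almost surely. Hence, for some $\delta>0$, whp and for all $x$ in the range,

$$\sum_i\eta_i^2+\sum_t(\Delta J_t)^21_{\{|\Delta J_t|\le z\}}\le h^{4\delta}x^2N(x),\qquad Q\le h^{4\delta}N(x).$$

At most $h^{2\delta}N(x)$ indices have $|\eta_i|>h^\delta x$. Setting aside these indices and those with $k_i\ge2$, we get

$$N((1+h^\delta)x)-h^\delta N(x)\le N_n(x)\le N((1-h^\delta)x)+h^\delta N(x).$$

This proves both statements about $N_n$, after decreasing $\delta$.

Next, $y\mapsto|y|\wedge x$ is 1-Lipschitz. So the square roots of $\sum_im_i^2\wedge x^2$ and $\sum_i\xi_i^2\wedge x^2$ differ by at most $(\sum_i\eta_i^2)^{1/2}$. The second sum differs from $\sum_t(\Delta J_t)^2\wedge x^2=\int_0^x2yN(y)dy$ by at most $2h^{4\delta}x^2N(x)$. Karamata's theorem completes the proof. ∎

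**Convention.** It is enough to prove each result along a subsequence of any given subsequence. We may therefore assume that Lemma 3 holds almost surely, and fix the paths of $\sigma$ and $J$. From now on only the $Z_i$ are random, and constants may depend on the fixed paths.

The count $K(\varepsilon)$ is then a sum of independent indicators. Apply Bernstein's inequality at the points where the continuous function $\mathbb E'K$ takes integer values, and interpolate by monotonicity. For an absolute constant $C_0$, this gives whp

$$|K(\varepsilon)-\mathbb E'K(\varepsilon)|\le C_0\big(\sqrt{\mathbb E'K(\varepsilon)\log n}+\log n\big)\quad\text{for all }\varepsilon>0.\tag{12}$$

The same bound holds for $V$.

**Proof of Lemma 1.** Each $g_i$ increases strictly from $-2IV$ to $+\infty$, and each $a_i$ is positive. Also $g_i=\varepsilon^2+2D-2b_i$ with $0\le b_i\le\varepsilon^2$. All the claims follow. ∎

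**Proof of Lemma 2.** Call an index *small* if $|m_i|\le\sqrt h/\log n$. By Lemma 3 and Potter's bounds, the number $n'$ of the other indices satisfies $n'\le N(\varepsilon)\log^4n$, and $n'=n^{Y/2+o(1)}$. By (11), uniformly over small $i$ and all $\varepsilon\le C\rho_n$,

$$\mathbb P'(|\Delta_iX|>\varepsilon)=(1+o(1))\,2\bar\Phi(\varepsilon/\tau_i).\tag{13}$$

Now let $\varepsilon\in[c\rho_n,C\rho_n]$. A discard with a small index is always false, and for such an index

$$b_i-\tau_i^2=m_i^2-(1+o(1))\,\varepsilon^2\,2\bar\Phi(\varepsilon/\tau_i).$$

Put $\theta=(\log n)^{-1/4}$ and $\pi_n=\max_i\mathbb P'(|\tau_iZ_i|>\theta c\rho_n)$. Then $\pi_n$ tends to $0$ faster than every power of $1/\log n$. A false discard requires $|\tau_iZ_i|>\varepsilon/2$. Hence the indices that are not small contribute at most $n'\pi_n=o(N/\log n)$ to each of $\mathbb E'V$ and $\Lambda$. We divide them into three groups.

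- If $|m_i|\le(1-\theta)\varepsilon$, the increment is discarded with probability at most $\pi_n$. By the Cauchy–Schwarz inequality, $b_i-\tau_i^2=m_i^2+O(\varepsilon^2\pi_n^{1/2})$.
- If $(1-\theta)\varepsilon<|m_i|\le(1+\theta)\varepsilon$, then $|b_i-\tau_i^2|\le\varepsilon^2$. By Lemma 3 there are $o(N(\varepsilon))$ such indices.
- If $|m_i|>(1+\theta)\varepsilon$, the increment is discarded with probability at least $1-\pi_n$, and $|b_i-\tau_i^2|\le\varepsilon^2\pi_n+\tau_i^2=o(\varepsilon^2)$. There are $(1+o(1))N(\varepsilon)$ such indices.

Lemma 3 also gives

$$\sum_im_i^21_{\{|m_i|\le(1-\theta)\varepsilon\}}\sim\Big(\frac2{2-Y}-1\Big)\varepsilon^2N(\varepsilon)=\frac Y{2-Y}\,\varepsilon^2N(\varepsilon).$$

Summing over $i$ gives (5), and gives (4) for the conditional expectations. Since $N(\varepsilon)=n^{Y/2+o(1)}$, (12) yields (4).

For (6), let $\zeta_i=(\Delta_iX)^21_{\{|\Delta_iX|\le\varepsilon\}}-\tau_i^2Z_i^2$. These variables are independent, and their means add up to $D(\varepsilon)$. If $|m_i|$ and $|\tau_iZ_i|$ are both at most $\varepsilon/2$, then $|\zeta_i|\le2\varepsilon|m_i|$. In all cases $|\zeta_i|\le\varepsilon^2+\tau_i^2Z_i^2$. Therefore

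$$\sum_i\mathbb E'\zeta_i^2=O\Big(\varepsilon^2\sum_im_i^2\wedge\varepsilon^2+\sum_i\mathbb E'[\tau_i^4Z_i^4;|\tau_iZ_i|>\varepsilon/2]\Big)=o(h)$$

under either **A2** or **A3**. ∎

**Proof of Proposition 1.** For large $n$, all the $m_i$ vanish except for a fixed number, which are bounded away from zero. Hence, uniformly on any range $[c\rho_n,C\rho_n]$, we have $\max_ib_i=O(h)$ and

$$D=-(1+o(1))\varepsilon^2\Lambda+o(\varepsilon^2).$$

It follows that $g_i/\varepsilon^2=1-2(1+o(1))\Lambda+o(1)$, uniformly in $i$. Take $c$ small and $C$ large, so that $\Lambda(c\rho_n)\to\infty$ and $\Lambda(C\rho_n)\to0$. Lemma 1 places $\bar\varepsilon$ in this range and gives $\Lambda(\bar\varepsilon)\to1/2$.

Whp no interval with a jump is a false discard. The other intervals contribute independent indicators, whose means tend to $0$ uniformly and add up to $1/2+o(1)$. This gives the Poisson limit. ∎

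**Proof of Theorem 1.** Choose $c^2<(2-Y)\underline\sigma^2$ and $C^2>2\bar\sigma^2$. Then $\Lambda(c\rho_n)$ exceeds $n^{Y/2}$ by a positive power of $n$, while $\Lambda(C\rho_n)\to0$. On the range between these two thresholds, $N=n^{Y/2+o(1)}$.

By (5), $D/\varepsilon^2$ tends to $-\infty$ at $c\rho_n$ and to $+\infty$ at $C\rho_n$. Lemma 1 gives $\bar\varepsilon\in[c\rho_n,C\rho_n]$ and $|D(\bar\varepsilon)|\le\bar\varepsilon^2/2$. Now (5) gives the first limit in (7), and (4) gives the second. ∎

**Proof of Theorem 2.** Keep the constants $c$ and $C$ of the previous proof. By (8) and (11), $\hat\Lambda=(1+o_P(1))\Lambda$ uniformly on $(0,C\rho_n]$.

For $\lambda>0$, define $\varepsilon(\lambda)$ by $\Lambda(\varepsilon(\lambda))=\lambda N(\bar\varepsilon)$. For large $n$ it lies in $[c\rho_n,C\rho_n]$. On that range, (11) gives $-d\log\Lambda/d\log\varepsilon\asymp\log n$. With $\lambda_*=Y/(2-Y)$, Theorem 1 therefore implies

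$$\Big|\log\frac{\varepsilon(\lambda)}{\bar\varepsilon}\Big|=O\Big(\frac{|\log(\lambda/\lambda_*)|+o(1)}{\log n}\Big).\tag{14}$$

In particular $N(\varepsilon(\lambda))\sim N(\bar\varepsilon)$. By Lemma 2, at $\varepsilon(\lambda)$ we have, in probability,

$$V\sim\lambda N(\bar\varepsilon),\qquad K\sim(1+\lambda)N(\bar\varepsilon),\qquad\widehat{IV}-IV=G_n+(\lambda_*-\lambda)B_n+o_P(B_n+\sqrt h).\tag{15}$$

Fix $0<\lambda_-<q/(1-q)<\lambda_+$. At $\varepsilon(\lambda_-)$, the ratio $\hat\Lambda/K$ tends to $\lambda_-/(1+\lambda_-)<q$. So $\hat\varepsilon\le\varepsilon(\lambda_-)$ whp.

On $[c\rho_n,\varepsilon(\lambda_+)]$ the function $\varepsilon^2\Lambda(\varepsilon)$ is decreasing. Regular variation then gives $\Lambda/N\ge\lambda_+-o(1)$ on this interval, and (4) gives

$$\hat\Lambda/K\ge\frac{\lambda_+}{1+\lambda_+}-o_P(1).$$

On $(0,c\rho_n]$ we have $n'=o(\Lambda)$, so (12) and (13) give $K\le(1+o_P(1))\Lambda$. Hence $\hat\varepsilon\ge\varepsilon(\lambda_+)$ whp.

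The functions $V$, $K$ and $\widehat{IV}$ are monotone. Letting $\lambda_\pm\to q/(1-q)$ in (14) and (15) proves all the claims. ∎

**Proof of Proposition 2.** Let $p$ be the number of blocks. Let $I$ be the block containing $i$, so that $|I|=n^{1-o(1)}$. Whp $\max_j|\tau_jZ_j|\le\sqrt h\log n$. On that event, the triangle inequality and Lemma 3 give

$$\Big||I|^{1/2}\hat\tau_i-\Big(\sum_{j\in I}\tau_j^2Z_j^2\Big)^{1/2}\Big|\le\Big(\sum_{j=1}^nm_j^2\wedge(h\log^2n)\Big)^{1/2}=n^{-(2-Y)/4+o(1)}.$$

Let $H$ be the Hölder exponent of $\sigma$. Chebyshev's inequality and a union bound over the blocks give, uniformly in $i$,

$$\sum_{j\in I}\tau_j^2Z_j^2=|I|\tau_i^2\big(1+O(p^{-H})+O_P(p/\sqrt n)\big).$$

Since $|I|\tau_i^2=n^{-o(1)}$ and $p^{-H}=o(1/\log n)$, (8) follows. Then $e_n\asymp\rho_n$ and $\Lambda(e_n)\to0$ in probability. So (4) gives $K(e_n)/K(2e_n)\xrightarrow{P}2^Y$. ∎

**Preliminaries for Theorems 3–5.** The scheme is scale equivariant, so we may assume that $IV=1$. We measure thresholds in units of $\sqrt h$. Thus $u_k=\varepsilon_k/\sqrt h$ and $x_j=|\Delta_jX|/\sqrt h$, and we write $K(u)$, $V(u)$, $\Lambda(u)$ for the values at $u\sqrt h$. Put $s_u^2=\widehat{IV}(u\sqrt h)$ and

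$$b(w,x,s)=\mathbb E[(x+sZ)^2;|x+sZ|\le w],\qquad L(w,s)=\mathbb E[s^2Z^2;|sZ|>w].$$

In the plug-in model built from the threshold $u$, the bias at the threshold $w$, divided by $h$, is

$$H_u(w)=\sum_{x_j>u}\big(b(w,x_j,s_u)-s_u^2\big)-(n-K(u))\,L(w,s_u).\tag{16}$$

This is an increasing function of $w$. We call the zeros of $F_{u\sqrt h}$, in these units, the *successors* of $u$. Lemma 1 applies to them with $H_u$ in place of $D$, and we write $\bar b_u(w)$ for the weighted average in (3).

Proposition 1, applied to a model with constant volatility and no jumps, gives $2n\bar\Phi(u_0/\hat\sigma_0)\to1/2$. By (11) and the assumption on $\hat\sigma_0$,

$$2n\bar\Phi(u_0)\xrightarrow{P}1/2,\qquad u_0^2\sim2\log n.\tag{17}$$

Suppose now that $\sigma\equiv1$, so that $\Lambda(u)=2n\bar\Phi(u)$. Let $u\asymp\sqrt{\log n}$ and $w=u+t/u$ with $t$ bounded. By (6), the expansions of $D$ above and monotonicity, $s_u=1+O_P(n^{-\delta})$ uniformly, for some $\delta>0$. Also $K(u)=o_P(n)$. For any $s=1+O(n^{-\delta})$, (11) gives

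$$nL(w,s)\sim u^2\Lambda(w),\qquad\Lambda(w)\sim e^{-t}\Lambda(u).\tag{18}$$

Let $\phi_s$ be the density of $sZ$. Then $b(w,x,s)=\int_0^{2w}(w-y)^2\phi_s(x-w+y)dy$. In this integral $(w-y)^2=u^2(1+O((1+y)/u))$. For $x\ge u$ we also have $\phi_s(x-w+y)=\phi(x-u+y)+o(1)e^{-(x-u+y)}$. Hence, uniformly in $x\ge u$,

$$b(w,x,s)=u^2\big(\bar\Phi(x-u)+o(1)e^{-(x-u)}\big).\tag{19}$$

Finally we bound $\bar b_u(w)$. The kept increments have $b\le s_u^2$, and their total weight is $2(n-K(u))\phi_{s_u}(w)\asymp u\Lambda(u)$. A discarded increment has $b\le w^2$ and weight $O(e^{-(x_j-u)})$. Therefore

$$\bar b_u(w)=O\Big(1+\frac u{\Lambda(u)}\sum_{x_j>u}e^{-(x_j-u)}\Big).\tag{20}$$

**Proof of Theorem 3.** Let $\Pi_n(\lambda)$ be the number of intervals without a jump for which $\Lambda(x_j)<\lambda$. For these intervals, the variables $\Lambda(x_j)/n$ are independent and uniform on $(0,1)$. So $\Pi_n$ converges in law to a Poisson process $\Pi$ with unit rate.

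Fix $A$, and let $\Lambda(u)\in[1/4,A]$. Whp the discarded intervals are those with a jump, for which $x_j-u\to\infty$, together with $k=\Pi_n(\Lambda(u))=O_P(1)$ others, for which $x_j-u=o_P(1)$. By (16) and (18)–(20), uniformly for $\Lambda(w)\in[1/4,k+2]$,

$$H_u(w)=w^2\big(k/2-\Lambda(w)+o_P(1)\big),\qquad\bar b_u(w)=o_P(w^2).$$

At $\Lambda(w)=k+2$ we get $H_u(w)<-w^2/2$. At $\Lambda(w)=1/4$, every plug-in $g_i$, divided by $h$, is at least

$$w^2-2nL(w,s_u)-2(K(u)+1)s_u^2=w^2(1/2+o_P(1))>0.$$

By Lemma 1 all successors of $u$ lie between these two points. Then (3) shows that they satisfy

$$\Lambda(w)=\frac{1+k}2+o_P(1),$$

uniformly in $u$.

Put $k_j=\Pi_n(\Lambda(u_j))$. Almost surely $\Pi$ has no jump at a multiple of $1/2$. Together with (17), this shows that whp

$$k_0=\Pi_n(1/2),\qquad k_{j+1}=\Pi_n\big((1+k_j)/2\big),$$

as long as $(1+k_j)/2<A$.

With $\Pi$ in place of $\Pi_n$, this recursion explores a Galton–Watson tree, one generation at a time. The $l$-th individual has $\Pi(l/2)-\Pi((l-1)/2)$ children, and $1+k_j$ is the size of generations $0,\dots,j+1$. The offspring law is Poisson with mean $1/2$, so the tree is finite and the recursion stops. Its total size equals $l$ with probability $e^{-l/2}(l/2)^{l-1}/l!$ [8]. Letting $A\to\infty$ proves that the scheme stops whp, and gives (10) and the formula for $\Lambda(\varepsilon_\infty)$.

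Finally, $\widehat{IV}(\varepsilon_\infty)$ differs from $\sum_i\tau_i^2Z_i^2$ by $O_P(1)$ terms, each of size $O_P(h\log n)$. ∎

**Proof of Theorem 4.** Fix $c^2<2-Y$ and let $\mathcal U=[c\sqrt{\log n},2\sqrt{\log n}]$. Define

$$M(u)=C_J(u\sqrt h)^{-Y},\qquad R(u)=Y\sqrt{\frac2\pi}\,\frac{M(u)}{u\Lambda(u)}.$$

For large $n$, the function $R$ is increasing on $\mathcal U$, and $R(u+t/u)\sim e^tR(u)$ for bounded $t$. It tends to $0$ at the left end of $\mathcal U$, and $R(u_0)\to\infty$ by (17). Let $u_*$ solve $R(u_*)=1$. Then $\Lambda(u_*)=n^{Y/2+o(1)}$, so $u_*^2\sim(2-Y)\log n$. All the estimates below hold whp, uniformly in $u\in\mathcal U$.

*Step 1: counts near the threshold.* By (13), the small indices contribute $(1+o(1))\Lambda(u)$ to $\mathbb E'K(u)$. The other indices contribute

$$\mathbb E\,\#\big\{i\text{ not small}:\big||m_i|/\sqrt h+Z\big|>u\big\},$$

where $Z$ is a single standard normal variable. On $\{|Z|\le u/2\}$ this count is $M(u-Z)(1+O(n^{-\delta}))$, by Lemma 3. By symmetry, $\mathbb E[(1-Z/u)^{-Y};|Z|\le u/2]=1+O(u^{-2})$. The event $\{|Z|>u/2\}$ contributes at most $2n'\bar\Phi(u/2)=o(M(u)/u^2)$. With (12) we obtain

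$$K(u)=(1+o(1))\Lambda(u)+(1+O(u^{-2}))M(u).$$

The same argument applies up to $4\sqrt{\log n}$. So, uniformly for $0\le y\le u$,

$$K(u)-K(u+y)=\Lambda(u)-\Lambda(u+y)+M(u)\Big(\frac{Yy}u+O\Big(\frac{y^2}{u^2}\Big)\Big)+o\Big(\Lambda(u)+\frac{M(u)}u\Big).$$

For $\psi(y)=\bar\Phi(y)$ and for $\psi(y)=e^{-y}$, write

$$\sum_{x_j>u}\psi(x_j-u)=\int_0^\infty|\psi'(y)|\,\big(K(u)-K(u+y)\big)dy.$$

The range $y>u$ contributes at most $K(u)e^{-u}$, which is negligible. So is the term $\Lambda(u+y)$, by (11). Since $\int_0^\infty\phi=1/2$ and $\int_0^\infty y\phi(y)dy=1/\sqrt{2\pi}$,

$$\sum_{x_j>u}\bar\Phi(x_j-u)\sim\tfrac12\Lambda(u)(1+R(u)),\qquad\sum_{x_j>u}e^{-(x_j-u)}=O\big(\Lambda(u)(1+R(u))\big).\tag{21}$$

Moreover, $K(u)=O(u\Lambda(u)(1+R(u)))$. Inserting (18), (19) and (21) into (16) gives, for bounded $t$,

$$H_u(u+t/u)=\tfrac12u^2\Lambda(u)\Big(1+R(u)-2e^{-t}+o(1+R(u))\Big).\tag{22}$$

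Since $\Lambda(1+R)\to\infty$, the term $w^2/2$ in Lemma 1 is negligible on this scale.

*Step 2: the orbit is trapped.* Let $\mathcal W=\{u\in\mathcal U:1/2\le R(u)\le4\}$. This is an interval of length $O(1/u_*)$.

If $u\in\mathcal W$, then by (22) and Lemma 1 every successor $w=u+t/u$ has $2e^{-t}=1+R(u)+o(1)$. Hence

$$R(w)=\frac{2R(u)}{1+R(u)}+o(1),\tag{23}$$

and $w\in\mathcal W$.

If $R(u)>4$, then (22) with $t=-\log2$ shows that every successor is smaller than $u-(\log2)/u$. In particular, the scheme cannot stop at such a $u$. To exclude an overshoot, take $w_0=u_*-\log(3/2)/u_*$. Since $u>u_*$ and $b\ge0$, formulas (18), (19) and (21), applied at $u_*$, give

$$H_u(w_0)\le\sum_{x_j>u_*}b(w_0,x_j,s_u)-(n-K(u))L(w_0,s_u)=u_*^2\Lambda(u_*)\big(1-\tfrac32+o(1)\big).$$

So every successor satisfies $w>w_0$, and thus $R(w)\ge2/3-o(1)$. It follows that the orbit enters $\mathcal W$ after finitely many steps and stays there.

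*Step 3: the scheme stops.* Let $u<\tilde u$ belong to $\mathcal W$, with $d=K(u)-K(\tilde u)\ge1$, and let $w\in\mathcal W$. For fixed $s$, discarding one more increment $x_j\in(u,\tilde u]$ raises (16) by

$$b(w,x_j,s)-b(w,0,s)=u_*^2(1/2+o(1)),$$

according to (19). The accompanying change of $s$ is $O(du_*^2/n)$. We have $|\partial_sb|\le w^2\int|\partial_s\phi_s|=O(w^2)$ and $\partial_sL=O(w^4\bar\Phi(w/s))$. So the derivative of (16) in $s$ is at most $n^{Y/2+o(1)}$ in modulus, and the change of $s$ has an effect $o(d)$. Hence

$$H_u(w)\ge H_{\tilde u}(w)+u_*^2/3.$$

By (20) and (21), $\bar b_u(w)=O(u_*)$. If $w$ and $\tilde w$ are successors of $u$ and $\tilde u$, then (3) gives

$$\frac{\tilde w^2}2+H_u(\tilde w)\ge\frac{u_*^2}3>\bar b_u(w)=\frac{w^2}2+H_u(w).$$

Therefore $w<\tilde w$. Thus, inside $\mathcal W$, a strict increase of $K(u_k)$ cannot be followed by a decrease, nor a strict decrease by an increase. Since $K$ takes finitely many values, the scheme stops.

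*Step 4: the limit.* The final value $u_\infty$ is its own successor, so (23) gives $R(u_\infty)\to1$. Hence $u_\infty^2\sim(2-Y)\log n$. By (4),

$$\frac{V(u_\infty)}{K(u_\infty)}\sim\frac{\Lambda(u_\infty)}{M(u_\infty)}\sim\frac{Y\sqrt{2/\pi}}{u_\infty}.$$

At both ends of $\mathcal W$ we have $\Lambda=o(N)$, and the threshold is equivalent to $\bar\varepsilon$ by Remark 1. Applying (5) and (6) at the two ends, and using the monotonicity of $\widehat{IV}$, gives the error expansion. ∎

**Proof of Theorem 5.** Since $IV=1$ and $\sigma$ is càdlàg and not constant, $\sigma^2\ge c_1$ on some interval, for some $c_1>1$. Fix $c_0\in(1,c_1)$. For fixed $u$, the law of large numbers gives

$$s_u^2\xrightarrow{P}1-\int_0^1L(u,\sigma_t)dt,\qquad\frac{K(u)}n\xrightarrow{P}\int_0^12\bar\Phi(u/\sigma_t)dt.\tag{24}$$

Whp every interval with a jump is discarded at $u_0$. Hence $s_u^2\le\sum_i\tau_i^2Z_i^2\le c_0$ for all $u\le u_0$. Let $A_0\ge4$ be a large constant, depending only on $\sigma$. By (24), whp $s_u^2\ge1/2$ for all $u\ge A_0$. The estimates below hold whp.

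*Step 1: descent.* Let $u\in[A_0,u_0]$. By (17), for some $\theta>0$,

$$\mathbb E'K(u)\ge\theta n\bar\Phi(u/\sqrt{c_1})\ge n^{1-1/c_1-o(1)}.$$

By (11), $\mathbb E'K(u+1)\le e^{-u/\bar\sigma^2}\mathbb E'K(u)+O(1)$. If $A_0$ is large enough, (12) therefore gives

$$K(u)\sim\mathbb E'K(u),\qquad K(u+1)\le K(u)/2.$$

For $x\in(u,u+1]$ and $s^2\in[1/2,c_0]$,

$$b(u-1,x,s)\ge(u-2)^2\,\mathbb P(u-2\le x+sZ\le u-1)\ge\theta_1u^2,$$

where $\theta_1>0$ depends only on $c_0$. Hence

$$H_u(u-1)\ge(\theta_1u^2/2-c_0)K(u)-nL(u-1,\sqrt{c_0}).$$

Since $c_0<c_1$, the ratio $L(u-1,\sqrt{c_0})/\bar\Phi(u/\sqrt{c_1})$ tends to $0$ as $u\to\infty$. After enlarging $A_0$, we get

$$H_u(u-1)\ge\theta_1u^2K(u)/4>u^2.$$

By Lemma 1, every successor of $u$ is smaller than $u-1$. So the scheme cannot stop in $[A_0,u_0]$, and it eventually falls below $A_0$.

*Step 2: no escape.* Let $u\le A_0$ with $s_u>0$, and let $w\ge2A_0+2$. Put

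$$\omega(w)=\sup\big\{\mathbb E[(x+sZ)^2;|x+sZ|>w]:0\le x\le w/2,\ s^2\le c_0\big\},$$

which tends to $0$ as $w\to\infty$. For $x\le w/2$ we have $b(w,x,s_u)-s_u^2\ge x^2-\omega(w)$. For larger $x$ we have $b(w,x,s_u)-s_u^2\ge-c_0$. Keeping only the terms $x_j^2$ with $x_j\in(A_0,A_0+1]$, we obtain

$$H_u(w)\ge A_0^2K(A_0)/2-n\,\omega(w)-c_0K(w/2).$$

By (24), for a large constant $w=A$ the right-hand side is at least a positive multiple of $n$. It then exceeds $A^2/2$, so every successor of $u$ is smaller than $A$.

By Steps 1 and 2, once the orbit is below $A_0$ it stays in $[0,A]$. From then on $s_{u_k}^2\le s_A^2$, and (24) gives the first claim with $\gamma=\frac12\int_0^1L(A,\sigma_t)dt$.

*Step 3: fixed $k$.* Suppose that $u_k\to\infty$ in probability, which is true for $k=0$. Since $u_k\le u_0$ whp, (24) and monotonicity give $s_{u_k}^2\xrightarrow{P}1$ and $K(u_k)=o_P(n)$. For each fixed $w$, (16) then gives $H_{u_k}(w)/n\xrightarrow{P}-L(w,1)<0$. By Lemma 1, $u_{k+1}\to\infty$ in probability. Induction on $k$ completes the proof. ∎

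## References

[1] F. Abramovich, Y. Benjamini, D. L. Donoho and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34 (2006), 584–653.

[2] Y. Aït-Sahalia and J. Jacod. Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* 37 (2009), 2202–2244.

[3] P. Bajgrowicz, O. Scaillet and A. Treccani. Jumps in high-frequency data: spurious detections, dynamics, and news. *Management Sci.* 62 (2016), 2198–2217.

[4] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57 (1995), 289–300.

[5] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[6] B. C. Boniece, J. E. Figueroa-López and Y. Han. Data-driven fixed-point tuning for truncated realized variations. arXiv:2311.00905.

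[7] B. C. Boniece, J. E. Figueroa-López and Y. Han. Efficient integrated volatility estimation in the presence of infinite variation jumps via debiased truncated realized variations. *Stochastic Process. Appl.* 176 (2024).

[8] M. Dwass. The total progeny in a branching process and a related random walk. *J. Appl. Probab.* 6 (1969), 682–686.

[9] J. E. Figueroa-López, R. Gong and Y. Han. Estimation of tempered stable Lévy models of infinite variation. arXiv:2101.00565.

[10] J. E. Figueroa-López and C. Mancini. Optimum thresholding using mean and conditional mean square error. arXiv:1708.04339; *J. Econometrics* 208 (2019), 179–210.

[11] J. E. Figueroa-López and J. Nisen. Optimally thresholded realized power variations for Lévy jump diffusion models. *Stochastic Process. Appl.* 123 (2013), 2648–2677.

[12] H. Finner and M. Roters. Multiple hypotheses testing and expected number of type I errors. *Ann. Statist.* 30 (2002), 220–238.

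[13] J. Jacod and V. Todorov. Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42 (2014), 1029–1069.

[14] C. Mancini. Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Statist.* 36 (2009), 270–296.

[15] C. Mancini. The speed of convergence of the threshold estimator of integrated variance. *Stochastic Process. Appl.* 121 (2011), 845–855.

[16] Y.-M. Yen. Testing jumps via false discovery rate control. *PLoS ONE* 8 (2013), e58365.
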